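# Maximizing Submodular Functions under Coverage Constraints of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SCSK, the problem of maximizing a monotone submodular function $f$ subject to $g(S)\le\theta$, when $g$ is a weighted coverage function of rank $r$. That is, each element needs at most $r$ of $u$ resources, and a set pays once for every resource it needs. For fixed $r$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm that never exceeds the budget and has approximation factor $O(u^{(r-1)/4+\varepsilon})$. The objective can be any nonnegative monotone submodular function given by a value oracle.

More precisely, the exponent is $(r-1)\kappa(1-\kappa)+\varepsilon$, where $\kappa\le 1/2$ is computed by sorting the weights. Under the Hypergraph Dense vs Random conjecture, this is optimal up to $\varepsilon$ for every $r\ge2$ and $\kappa\in(0,1/2]$, even for unit weights and $f(S)=|S|$. For modular $f$, the result lowers the exponent for Quadratic Knapsack from $2/5$ to $1/4$, and that for rank-$r$ Set Union Knapsack from about $2r/3$ to $(r-1)/4$.

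## 1 INTRODUCTION

Let $V$ be a ground set of size $n$, and write $f(x|S)=f(S\cup\{x\})-f(S)$. The function $f$ is *monotone* if these gains are nonnegative. It is *submodular* if the gain of an element outside $S$ can only fall as $S$ grows. Nonnegative monotone submodular functions admit a $(1-1/e)$-approximation under a cardinality constraint [Nemhauser et al., 1978] and under a modular budget [Sviridenko, 2004].

**Submodular Constraints.** When elements share costs, the cost is itself submodular. The problem SCSK of Iyer and Bilmes [2013] asks for a set $S$ that maximizes $f(S)$ subject to $g(S)\le\theta$. Their guarantees either exceed the budget or depend on a parameter that Padmanabhan et al. [2023] showed to be NP-hard to compute. The latter authors asked for efficiently computable guarantees and proved one for the greedy algorithm. That guarantee has an additive error, which can be as large as the optimum. It does not tell us what fraction of the optimum can be secured within the budget.

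**Coverage Constraints.** We study this question for coverage costs. We are given a set $U$ of $u$ *resources*, weights $\omega(v)\ge0$, and a set $\Gamma(x)\subseteq U$ for each $x\in V$. The cost of $S$ is
$$g(S)=\omega(\Gamma(S)),\qquad \Gamma(S)=\bigcup_{x\in S}\Gamma(x).$$
Examples are the number of followers of a seed set, and the vocabulary size of a set of utterances [Lin and Bilmes, 2011]. We say that $g$ has *rank* $r$ if $|\Gamma(x)|\le r$ for all $x$.

Even simple objectives give difficult problems. For $f(S)=|S|$ and unit weights we obtain Densest $k$-Subhypergraph, which is Densest $k$-Subgraph when $r=2$. For modular $f$ and general weights we obtain Set Union Knapsack, which is Quadratic Knapsack when $r=2$.

**Our Contributions.** Let $K$ be the largest number of resources of total weight at most $\theta$, with $K=1$ if none fits. Set $\kappa=\min\{1/2,\log_uK\}$.

**THEOREM 1.** *Fix $r$ and $\varepsilon>0$. Let $f$ be a nonnegative monotone submodular function given by a value oracle, and let $g$ be an explicitly given weighted coverage function of rank $r$. A randomized polynomial-time algorithm returns a set $S$ with $g(S)\le\theta$ such that, with high probability,*
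$$f(S)\ \ge\ \frac{\max\{f(O):g(O)\le\theta\}}{O\big(u^{(r-1)\kappa(1-\kappa)+\varepsilon}\big)}.$$

The factor is efficiently computable and is always $O(u^{(r-1)/4+\varepsilon})$. It matches the conjectured hardness of the unweighted counting case (Theorem 2). Under that conjecture, allowing weights and an arbitrary monotone submodular objective therefore does not raise the optimal exponent.

The algorithm builds a polynomial-size family of subinstances, called cells. The analysis follows a cell that maximizes the value of the hidden solution inside it, divided by the $\lambda$-th power of the cell's mass, as $\lambda$ moves from $0$ to $1$. The obstacle for a submodular objective is that a sample of resources may support many elements and still have little value. We show that there are then two ways to make progress. Either many elements can be discarded while most of the hidden solution survives, or the sampled resources can replace some resources of the hidden solution, which lowers the rank.

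**Prior and Related Work.** The table compares exponents of $u$, ignoring $\varepsilon$.

| Case | Earlier exponent | Theorem 1 |
|---|---|---|
| Densest $k$-Subgraph | $1/4$ [Bhaskara et al., 2010] | $1/4$ |
| Densest $k$-Subhypergraph, $r=3$ | $0.698$ [Chlamtáč et al., 2016] | $1/2$ |
| Densest $k$-Subhypergraph | $\frac{r-1}{2}-\frac1{2r}$ [Taylor, 2016b] | $\frac{r-1}4$ |
| Quadratic Knapsack | $2/5$ [Taylor, 2016a] | $1/4$ |
| Set Union Knapsack | $\frac23\big(r-1-\frac{2r-2}{r^2+r-1}\big)$ [Taylor, 2016b] | $\frac{r-1}4$ |

For the second row, a preprint of Bhangale et al. [2017] reports a smaller exponent, still above $1/2$. Arulselvan [2014] treats the case where each resource is needed by few elements. All of these results concern modular objectives. The algorithms for Minimum $k$-Union [Chlamtáč et al., 2017] and Red-Blue Set Cover [Chlamtáč et al., 2023] allow any rank, but they approximate the cost and so exceed the budget.

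We borrow several ideas. Our restriction operation generalizes the hair and backbone steps of Bhaskara et al. [2010]. Discarding elements of low gain against a sample follows Kumar et al. [2015]. Paying for shared resources by repeated greedy steps follows Charikar et al. [1999]. Maximizing a ratio to obtain a well-spread family is familiar from Alweiss et al. [2021]. Our pigeonhole argument over rounds is modeled on the strong regularity lemma of Alon et al. [2000].

## 2 HARDNESS OF APPROXIMATION

We use the following conjecture of Chlamtáč et al. [2017], read as including randomized algorithms. Dhawan et al. [2023] give evidence for this threshold against low-degree tests.

**Hypergraph Dense vs Random.** *Fix $r$ and $0<\sigma'<\sigma<r-1$, and let $k$ satisfy $k^{1+\sigma'}\le u^{(1+\sigma)/2}$, with $k=u^{\Omega(1)}$. No polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $u$ vertices: a random one with edge probability $u^{\sigma-(r-1)}$, and an adversarial one in which some $k$ vertices induce average degree $k^{\sigma'}$.*

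The next theorem is the standard log-density calculation. Here and later we use the Chernoff bound in this form: a sum of independent indicators with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$.

**THEOREM 2.** *Assume the conjecture, and fix $r\ge2$, $\kappa\in(0,1/2]$ and $\varepsilon>0$. No randomized polynomial-time algorithm for rank-$r$ SCSK has factor $O(u^{(r-1)\kappa(1-\kappa)-\varepsilon})$, even for $f(S)=|S|$, unit weights and $\theta=\lfloor u^\kappa\rfloor$.*

*Proof.* Take hyperedges as elements and vertices as resources. Let $k=\theta$ and $\sigma=(r-1)(1-\kappa)$, and choose $\sigma'\in(0,\sigma)$ with $\kappa(\sigma-\sigma')\le\varepsilon/2$.

In the random case, a fixed set of $\theta$ vertices spans at most $\theta^ru^{-\kappa(r-1)}\le\theta$ edges in expectation. By a union bound, with high probability none spans more than $6\theta\log_2u$ edges. In the other case, the optimum is at least $\theta^{1+\sigma'}/r$. The ratio is $\Omega(u^{\kappa\sigma-\varepsilon/2}/\log u)$, so the algorithm would distinguish the two cases. □

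## 3 SEARCH ALGORITHM FOR BOX

A *polymatroid function* is a monotone submodular function that vanishes on the empty set. Section 4 reduces SCSK to the following problem.

**BOX.** We are given sets $U_1,\dots,U_r$ of size at most $u$, integers $1\le k_i\le u$, and a value oracle for a polymatroid function $F$ on subsets of $U_1\times\dots\times U_r$. We must choose $T_i\subseteq U_i$ with $|T_i|\le k_i$ to maximize $F(T_1\times\dots\times T_r)$. Let $OPT$ be the optimal value.

**THEOREM 3.** *Fix $r$ and $\varepsilon\in(0,1/2]$. Let $\kappa=\min\{1/2,\max_i\log_uk_i\}$ and $\alpha=u^{(r-1)\kappa(1-\kappa)+\varepsilon}$. A randomized polynomial-time algorithm returns a feasible box whose value is $\Omega(OPT/(\alpha\log^{2r}u))$ with probability $1-u^{-\Omega(\log u)}$.*

Hidden constants depend on $r$ and $\varepsilon$. We assume that $u$ is large in terms of these, since otherwise exhaustive search suffices. Put
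$$L=\lceil15r/\varepsilon\rceil,\qquad \eta=L^{-2},\qquad\delta=L^{-5},\qquad\Delta=\lceil\log_2^2u\rceil.$$
The number of rounds is the constant $N=N_1+1$, where
$$M=\lceil(6r+7)/\delta\rceil+1,\qquad N_{L+1}=0,\qquad N_t=M(N_{t+1}+2).$$

For $J\subseteq[r]$, let $U_J=\prod_{i\in J}U_i$. For a set of tuples $X\subseteq U_J$, let $X_i$ and $X_I$ be its projections on a coordinate $i$ and on a set of coordinates $I$. The *price* of $X$ is
$$\operatorname{pr}(X)=\sum_{i\in J}|X_i|/k_i.$$

**Nodes.** A *node* consists of a nonempty set $J\subseteq[r]$, a polymatroid *base function* $\Phi^0$ on $U_J$, a positive *fee*, and a *stock* $B\subseteq U_J$ that is initially empty. Its *current function* is
$$\Phi(X)=\Phi^0(X\cup B)-\Phi^0(B).$$
The node is *paid* if $\Phi^0(B)$ is at least its fee. A nonempty set $A\subseteq U_J$ is *profitable* if $\Phi(A)\ge2^{r-|J|}\operatorname{pr}(A)$.

For a target value $\tau>0$, the *root* node has $J=[r]$, base function $\min\{F/\tau,u^r\}$ and fee $1$.

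**Cells.** A *cell* consists of a node, a power of two $w\in[u^{-r-3},u^r]$, and a nonempty set $W\subseteq U_J$. Its *truncated function* is
$$\bar\Phi(X)=\min_{Y\subseteq X\cap W}\big\{\Phi(Y)+w\,|(X\cap W)\setminus Y|\big\}.$$
This is a polymatroid function [Edmonds, 1970], and $\bar\Phi(X)\le\min\{\Phi(X),\,w|X\cap W|\}$. It can be evaluated by submodular minimization, which takes polynomial time in the value oracle model [Grötschel et al., 1988].

**Operations.** A round applies the following operations, in all possible ways, to the nodes and cells that exist when it begins. A subset of $W$ becomes a cell with the same node and the same $w$. Empty sets are ignored.

1. *Start.* For a node and an allowed $w$, create the cell $\{e\in U_J:\Phi(\{e\})\ge w\}$.

2. *Split.* For a cell and $i\in J$, call $v\in W_i$ *heavy* if more than $u^\eta|W|/|W_i|$ tuples $e\in W$ have $e_i=v$. Create the two cells formed by the tuples with $e_i$ heavy and with $e_i$ not heavy.

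3. *Restrict.* For a cell and $i\in J$, create the cell $\{e\in W:e_i\in X\}$. Here $X$ is a singleton, or the projection $W'_i$ of an existing cell of any node that has coordinate $i$.

4. *Sample.* For a cell and a power of two $s\in[u^{-3},1]$, draw a batch of $u^{6r+15}$ independent samples. A sample $T=(T_i)_{i\in J}$ puts each $v\in W_i$ in $T_i$ independently with probability $p_i=\min\{1,sk_i/|W_i|\}$. Write $T_I=\prod_{i\in I}T_i$ and $\|T\|=\sum_{i\in J}|T_i|/k_i$. Then do the following.

   (a) For each sample, test whether $T_J$ is profitable.

   (b) For each sample and each nonempty $I\subsetneq J$ with $T_{J\setminus I}\ne\emptyset$, create a *child* of the cell's node. It has coordinates $I$, base function $X\mapsto\bar\Phi(X\times T_{J\setminus I})$, and fee $2^r\sum_{i\in J\setminus I}|T_i|/k_i$.

   (c) For $e\in W$, let
   $$Z_e(T)=\bar\Phi\Big(e\ \Big|\ \prod_{i\in J}(T_i\cup\{e_i\})\setminus\{e\}\Big).$$
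   Create the *pruned* cell, formed by the tuples $e$ whose batch average of $Z_e$ is at least $w/4$.

A child represents the subproblem in which the sampled resources on the coordinates $J\setminus I$ have already been bought. All base functions take values in $[0,u^r]$.

**Algorithm 1** SEARCH($\tau$)

```
create the root in round 0;  ρ = 1
while ρ ≤ N do
    execute round ρ, stopping at the first profitable sample
    if there is none then
        ρ = ρ + 1
    else
        let ν be the node of that sample; add T_J to the stock of ν
        while ν is paid do
            if ν is the root then return its stock
            A = (stock of ν) × (the set T_{J∖I} used to create ν)
            ν = parent of ν;  add A to the stock of ν
        end while
        ρ = 1 + (the round in which ν was created)
        delete everything created in rounds ρ, ρ+1, ...
    end if
end while
return FAIL
```

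### 3.1 RUNNING TIME AND COST

Let $\xi=u^{-r-5}$. Call a run *good* if every sample has $|T_i|\le\Delta k_i$ for all $i$, and every batch estimates the expectations of the following variables to within $\xi$:

- $\|T\|$;
- $Z_e$, for every $e\in W$;
- $\bar\Phi(X\times T_{J\setminus I})$, for every $I\subsetneq J$ and every $X\subseteq U_I$.

For $I=\emptyset$, the last variable is read as $\bar\Phi(T_J)$.

**LEMMA 1.** *SEARCH runs in polynomial time, and its run is good with probability $1-u^{-\Omega(\log u)}$. If a good run returns $B$, then $F(B)\ge\tau$ and $|B_i|=O(\Delta k_i)$ for all $i$.*

*Proof.* A round that begins with $x$ nodes and cells creates at most $x^2u^{O(1)}$ more. Since $N$ is constant, at most $u^{O(1)}$ exist at any time. Evaluating a function involves at most $r$ nested minimizations, so a round takes polynomial time.

We claim that every set added to a stock is profitable. As long as this holds, subadditivity of the price gives $\Phi^0(B)\ge2^{r-|J|}\operatorname{pr}(B)$ at every node. Suppose that a child with coordinates $I$ and stock $B$ becomes paid. Its parent's function $\Phi$ has not changed since the child was created, because a change deletes the child. Hence
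$$\Phi(B\times T_{J\setminus I})\ge\bar\Phi(B\times T_{J\setminus I})\ge\tfrac12\,2^{r-|I|}\operatorname{pr}(B)+\tfrac12\,\text{fee}\ge2^{r-|J|}\operatorname{pr}(B\times T_{J\setminus I}),$$
which proves the claim.

A profitable set has positive gain, so each stock changes at most $u^r$ times. Round $\rho+1$ is started only when round $\rho$ is completed, or when the stock of a node created in round $\rho$ changes. It is thus started at most $u^{O(1)}$ times for each execution of round $\rho$. The total time is polynomial.

A given $T_i$ has more than $\Delta k_i$ members with probability at most $2^{-\Delta}$. Each batch must estimate $2^{O(u^r)}$ variables with values in $[0,u^{r+1}]$. Conditioned on the past, Hoeffding's inequality bounds the failure probability of each estimate by $2\exp(-2u^{2r+3})$. A union bound gives the stated probability.

In a good run, samples have price $O(\Delta)$ and all fees are $O(\Delta)$. An unpaid stock satisfies $\operatorname{pr}(B)\le\Phi^0(B)<\text{fee}$. A paid stock is an unpaid stock together with one further set, which is a sample or comes from a paid child. By induction on $|J|$, every stock has price $O(\Delta)$. Finally, a paid root has $F(B)\ge\tau$. □

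The main step is the following statement.

**LEMMA 2.** *If $OPT\ge\alpha\tau$, then no good run of SEARCH($\tau$) returns FAIL.*

In Sections 3.2–3.4 we suppose otherwise, and consider the nodes and cells that exist at the end of the run. All $N$ rounds have been completed, no surviving sample is profitable, and no node is paid. By the deletion rule, every surviving cell was built using the final stocks.

### 3.2 A CHAIN OF STABLE CELLS

A set $S$ is *$w$-free* for $\Phi$ if $\Phi(Y)\ge w|Y|$ for all $Y\subseteq S$.

**CLAIM 1.** *If $\Phi$ is a polymatroid function and $\Phi(X)>0$, then there are a power of two $w$ and a $w$-free set $S\subseteq X$ with $w|S|\ge\Phi(X)/(2+2\ln|X|)$.*

*Proof.* Order $X$, and let $\mu_e$ be the gain of $e$ over its predecessors. These gains sum to $\Phi(X)$, and $\Phi(Y)\ge\sum_{e\in Y}\mu_e$ for all $Y\subseteq X$. For some $j$, the $j$-th largest gain is at least $\Phi(X)/(j(1+\ln|X|))$. Take the $j$ elements of largest gain, and round the $j$-th gain down to a power of two. □

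A *pair* $\pi$ is a cell together with a nonempty set $S\subseteq W$ that is $w$-free for the node's current function. The set $S$ is used only in the analysis. Writing $\lg$ for the logarithm to base $u$, put
$$y=\lg(w|S|),\quad m=\lg(w|W|),\quad h_i=\lg|S_i|,\quad c_i=\lg|W_i|,\quad b_i=\lg k_i.$$
Then $-r-3\le y\le m\le2r$ and $0\le h_i\le c_i\le1$.

A pair $\pi'$ *descends* from $\pi$ if $J'\subseteq J$, and $S'_i\subseteq S_i$ and $W'_i\subseteq W_i$ for all $i\in J'$. This relation is reflexive and transitive. For $\lambda\in[0,1]$, define the potential
$$P_\lambda(\pi)=y-\lambda m-\eta\sum_{i\in J}(1+c_i).$$
Its values lie in an interval of length $6r+7$.

The root is unpaid, so its current function has value at least $\alpha-1$ on an optimal box. Claim 1 and the Start operation give a pair $\pi_0$, whose cell is created in round 1, with
$$y_0\ge(r-1)\kappa(1-\kappa)+\varepsilon-\eta.\tag{1}$$
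The weight given by Claim 1 is allowed, since it lies in $[u^{-r},u^r]$. The set $S$ of $\pi_0$ lies in a feasible box, so every descendant of $\pi_0$ has $h_i\le b_i$.

**CLAIM 2.** *There are pairs $\pi_1,\dots,\pi_L$, with $\pi_t$ descending from $\pi_{t-1}$, that have the following properties. Here $\lambda=t/L$, unprimed quantities refer to $\pi_t$, and primed quantities refer to $\pi_{t+1}$.*

*(a) $P_\lambda(\pi_t)\ge P_\lambda(\pi_{t-1})-\eta$.*

*(b) At least two rounds follow the creation of the cell of $\pi_t$. Every descendant $\pi$ of $\pi_t$ whose cell exists after these two rounds has $P_\lambda(\pi)\le P_\lambda(\pi_t)+\delta$.*

*(c) $h_i-\lambda c_i\ge-2\eta$ for all $i\in J$.*

*(d) If $t<L$, then $h'_i-\lambda c'_i\le h_i-\lambda c_i+2\eta$ for all $i\in J'$.*

*Proof.* Along with $\pi_t$ we construct a trimmed pair $\pi_t^-$ on the same cell, and a round $\rho_t\le N-N_{t+1}$ by which this cell exists. We begin with $\pi_0^-=\pi_0$ and $\rho_0=1$.

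*Choice of $\pi_t$.* Let $\mathrm{best}(\rho)$ be the largest value of $P_\lambda$ on descendants of $\pi_{t-1}^-$ whose cells exist by round $\rho$. This function is nondecreasing. Divide the $N_t$ rounds after $\rho_{t-1}$ into $M$ intervals of length $N_{t+1}+2$. On one of them, say from $\rho_t$ to $\rho_t+N_{t+1}+2$, the function grows by at most $\delta$. Let $\pi_t$ attain $\mathrm{best}(\rho_t)$. This gives (b).

More generally, let $Y\subseteq W$ be a cell with the same node and weight that exists by round $\rho_t+N_{t+1}+2$ and meets $S$. Comparing $\pi_t$ with the pair formed by $Y$ and $S\cap Y$ gives
$$\frac{|S\cap Y|}{|S|}\le u^\delta\Big(\frac{|Y|}{|W|}\Big)^\lambda\prod_{i\in J}\Big(\frac{|Y_i|}{|W_i|}\Big)^\eta.\tag{2}$$

*Trimming.* At most $u^{-\eta}|W_i|$ members of $W_i$ are heavy. By Split and (2), at most a fraction $u^{\delta-\eta^2}\le1/(4r)$ of $S$ has a heavy $i$-th coordinate. Delete these tuples for every $i\in J$.

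Next, while some $v\in S_i$ is the $i$-th coordinate of at least one but fewer than $|S|/(4r|S_i|)$ remaining tuples, delete those tuples. The thresholds refer to the original $S$. Each of the two stages deletes at most $|S|/4$ tuples. Let $S^-$ be what remains, and let $\pi_t^-$ be the resulting pair. Trimming lowers every potential by at most $\lg2\le\eta$. Since $\pi_{t-1}^-$ is a candidate in the choice of $\pi_t$, (a) follows.

*Proof of (c) and (d).* Let $X$ be a singleton in $S^-_i$, or the set $W'_i$. The latter is available by round $\rho_{t+1}\le\rho_t+N_{t+1}$. Split and Restrict therefore produce the cell
$$Y=\{e\in W: e_i\in X\text{ and }e_i\text{ is not heavy}\}$$
in time for (2) to apply. We have
$$\frac{|Y|}{|W|}\le\frac{u^\eta|X|}{|W_i|},\qquad\frac{|S\cap Y|}{|S|}\ge\frac{|S_i^-\cap X|}{4r|S_i|}.$$
Since $\delta+\lg(4r)\le\eta$, inequality (2) gives
$$\lg|S_i^-\cap X|-\lambda\lg|X|\le h_i-\lambda c_i+2\eta.$$
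The singleton gives (c). The choice $X=W'_i$ gives (d), because $S'_i\subseteq S_i^-\cap W'_i$. □

### 3.3 SAMPLING IN A STABLE CELL

Put $a_i=c_i-b_i$, so that buying all of $W_i$ has price $u^{a_i}$. The next claim bounds the mass $w|W|$ of a stable cell.

**CLAIM 3.** *Suppose that $\pi_t$, with $t\ge1$, has $y\ge-2$. Then there is a number $\beta\le0$, with $\beta=0$ or $\beta\ge y-2\eta$, such that*
$$a_i>\beta\quad\text{for all }i\in J,\qquad\text{and}\qquad m\le\beta+\sum_{i\in J}(a_i-\beta)+\eta.\tag{3}$$

*Proof.* Let $s=u^\beta$ be the largest power of two that is at most $\min\{1,u^{y-\eta}\}$. Then $\beta$ has the stated form and $s\ge u^{-3}$. Consider the batch drawn for this cell and this $s$ in the round after the cell was created. Note that $\bar\Phi(S)=w|S|\ge u^{-2}$ and $\mathbb E\|T\|\le rs\le ru^{-\eta}w|S|$.

*Step 1: sampled resources cannot replace those of $S$.* We show that
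$$\mathbb E\,\bar\Phi(S_I\times T_{J\setminus I})<2^{-r-2}w|S|\qquad\text{for every }I\subsetneq J.\tag{4}$$
Suppose that (4) fails for $I$. Since the run is good, some sample in the batch satisfies
$$\bar\Phi(S_I\times T_{J\setminus I})-2^r\|T\|\ge2^{-r-3}w|S|.$$
If $I=\emptyset$, this sample is profitable, which is impossible.

Otherwise, let $\Phi'$ be the current function of the child created for $T$ and $I$. This child is unpaid and its fee is at most $2^r\|T\|$, so $\Phi'(S_I)\ge2^{-r-3}w|S|$. Claim 1 gives a set $S'\subseteq S_I$ that is $w'$-free for $\Phi'$, with $w'|S'|\ge u^{-\delta}w|S|$. In particular, $w'\in[u^{-r-3},u^r]$. In the next round, Start creates the cell
$$W'=\{x\in U_I:\Phi'(\{x\})\ge w'\}\supseteq S'.$$

By truncation, $\Phi'(\{x\})$ is at most $w$ times the number of tuples of $W$ that project to $x$. Hence $W'\subseteq W_I$ and $w'|W'|\le w|W|$. We have obtained a descendant of $\pi_t$ in which $y$ has fallen by at most $\delta$, $m$ has not increased, and a coordinate has disappeared. Its potential exceeds that of $\pi_t$ by at least $\eta-\delta>\delta$. This contradicts Claim 2(b) and proves (4).

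If $p_i=1$, then $S\subseteq S_{J\setminus\{i\}}\times T_i$, contrary to (4). Thus $a_i>\beta$ and $p_i=u^{\beta-a_i}$ for all $i\in J$.

*Step 2: pruning keeps half of $S$.* Let $Q=\bigcup_{I\subsetneq J}(S_I\times T_{J\setminus I})$. By (4) and subadditivity, $\mathbb E\,\bar\Phi(Q)\le w|S|/4$. For $e\in S$, the set on which $Z_e$ conditions is contained in $Q$. Therefore
$$\sum_{e\in S}\mathbb EZ_e\ \ge\ \mathbb E\sum_{e\in S}\bar\Phi(e|Q)\ \ge\ \bar\Phi(S)-\mathbb E\,\bar\Phi(Q)\ \ge\ \tfrac34w|S|.$$
Since $Z_e\le w$, at least half of the tuples in $S$ have $\mathbb EZ_e\ge w/2$. They belong to the pruned cell $Y$. By (2) and $\lambda\ge1/L$, we get $|Y|\ge2^{-L}u^{-\delta L}|W|$. Every $e\in Y$ has $\mathbb EZ_e\ge w/4-\xi\ge w/8$.

*Step 3: the value of a sample.* Submodularity gives $\bar\Phi(X)\ge\sum_{e\in X}\bar\Phi(e|X\setminus\{e\})$. Conditioned on $e\in T_J$, the sample has the distribution of $(T_i\cup\{e_i\})_{i\in J}$. Hence
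$$\mathbb E\,\bar\Phi(T_J)\ \ge\ \Big(\prod_{i\in J}p_i\Big)\sum_{e\in Y}\mathbb EZ_e\ \ge\ 2^{-L-3}\,u^{\,m-\delta L-\sum_{i\in J}(a_i-\beta)}.$$
No sample in the batch is profitable, so each has $\bar\Phi(T_J)\le2^r\|T\|$. Since the run is good, the left side is at most $2^r(rs+\xi)+\xi=O(u^\beta)$. Taking logarithms and using $\delta L\le\eta/2$ gives (3). □

### 3.4 THE APPROXIMATION FACTOR

*Proof of Lemma 2.* For a pair and $\lambda\in[0,1]$, put $q_i=c_i-h_i\ge0$ and
$$\begin{aligned}R_i(\lambda)&=(1-2\kappa)h_i+\kappa^2c_i-\lambda q_i\\&=(\lambda-\kappa)^2c_i+(1-2\kappa+\lambda)(h_i-\lambda c_i).\end{aligned}\tag{5}$$
The coefficient $1-2\kappa+\lambda$ lies in $[0,2]$. For $j\in J$, define
$$G_j(\pi,\lambda)=y-\lambda m-(h_j-\lambda c_j)+(1-\lambda)b_j-\sum_{i\in J\setminus\{j\}}R_i(\lambda).$$
Let $\gamma_t=\min_jG_j(\pi_t,t/L)$, where $j$ ranges over the coordinates of $\pi_t$. We show that $\gamma_1$ is close to $\varepsilon$, that $\gamma_t$ hardly decreases, and that $\gamma_L$ is at most $4r\eta$.

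By Claim 2(c) and (5), every $\pi_t$ with $t\ge1$ satisfies
$$R_i(t/L)\ge-4\eta.\tag{6}$$

*The first pair.* We have $(1-2\kappa)h_i\le(1-2\kappa)\kappa$, because either $\kappa=1/2$ or $h_i\le b_i\le\kappa$. Hence $R_i\le\kappa(1-\kappa)$. Claim 2(a) shows that $\pi_1$ has $y-m/L\ge y_0-2r/L-3r\eta$. Using (1) and $h_j\le b_j\le1$, we obtain
$$\gamma_1\ge\varepsilon-\eta-\frac{2r}L-3r\eta-\frac1L\ge\varepsilon-\frac{4r}L.\tag{7}$$

*Increasing $\lambda$.* Suppose that $t<L$ and $\gamma_t\ge0$, and let $\lambda=t/L$. Observe that
$$h_i-\lambda c_i-(1-\lambda)b_i=(1-\lambda)a_i-q_i.$$
Thus $G_i\ge0$ and (6) give
$$y-\lambda m\ge(1-\lambda)a_i-q_i-4r\eta\qquad\text{for all }i\in J.\tag{8}$$
By Claim 2(c), the right side is at least $-(1-\lambda)-6r\eta$. The left side is at most $(1-\lambda)y$. Hence $y\ge-1-6r\eta L\ge-2$, and Claim 3 applies.

We now show that, for every $j\in J$,
$$m\le a_j+\sum_{i\in J\setminus\{j\}}q_i+6r^2\eta.\tag{9}$$

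Suppose first that $\beta<0$ and $m<a_i$ for some $i\ne j$. Then $a_j>\beta\ge y-2\eta$, and (8) gives
$$m-a_j\le(1-\lambda)m-(y-\lambda m)+2\eta\le q_i+6r\eta.$$
This implies (9).

In the remaining case, we claim that $a_i-\beta\le q_i+6r\eta$ for every $i\ne j$. If $\beta=0$, this follows from $h_i\le b_i$. If $\beta<0$, then $m\ge a_i$, so (8) gives $y\ge a_i-q_i-4r\eta$, and we use $\beta\ge y-2\eta$. Substituting these bounds in (3) proves (9).

For a fixed pair, $G_j$ is an affine function of $\lambda$ with slope $a_j+\sum_{i\ne j}q_i-m$. Let $\lambda'=\lambda+1/L$. Then (9) gives
$$G_j(\pi_t,\lambda')\ge\gamma_t-6r^2\eta/L\ge\gamma_t-r\eta.\tag{10}$$

*Moving to the next pair.* Let primed quantities refer to $\pi_{t+1}$. For $i\in J\setminus J'$ put $h'_i=c'_i=0$, so that $R'_i=0$. Define
$$d_i=(c_i-c'_i)/L+2\eta\ge0.$$
Parts (c) and (d) of Claim 2 give, for all $i\in J$,
$$h'_i-\lambda'c'_i\le h_i-\lambda'c_i+d_i.$$
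Since $c'_i\le c_i$, the second line of (5) gives $R'_i(\lambda')\le R_i(\lambda')+2d_i$. Claim 2(a) gives $y'-\lambda'm'\ge y-\lambda'm-3r\eta$. So, for every $j\in J'$,
$$G_j(\pi_{t+1},\lambda')\ge G_j(\pi_t,\lambda')-3r\eta-2\sum_{i\in J}d_i.$$
Together with (10), this yields
$$\gamma_{t+1}\ge\gamma_t-8r\eta-\frac2L\sum_{i\in J}(c_i-c'_i).$$

The differences $c_i-c'_i$ telescope along the chain, so the total loss is at most $8r\eta L+2r/L=10r/L$. By (7) and induction on $t$, the hypothesis $\gamma_t\ge0$ holds throughout, and
$$\gamma_L\ge\varepsilon-14r/L\ge r/L.$$

*The last pair.* At $\lambda=1$, the inequality $y\le m$, Claim 2(c) and (6) give $\gamma_L\le4r\eta<r/L$. This is a contradiction. □

*Proof of Theorem 3.* Let $F_1$ be the largest value of a single tuple. Then $F_1\le OPT\le u^rF_1$, and we may assume $F_1>0$. Run SEARCH for every $\tau=2^\ell F_1$ with $\ell$ an integer and $u^{-r}/2\le2^\ell\le u^r$. One of these targets satisfies $OPT/(2\alpha)<\tau\le OPT/\alpha$.

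By Lemmas 1 and 2, with the stated probability this run returns a set $B$ with $F(B)\ge\tau$ and $|B_i|=O(\Delta k_i)$. Partition each $B_i$ into $O(\Delta)$ sets of size at most $k_i$. The resulting $O(\Delta^r)$ feasible boxes cover $B$, so by subadditivity one of them has value $\Omega(\tau/\Delta^r)$. Return the best box obtained in this way over all targets. □

## 4 FROM BOX TO SCSK

We may assume $f(\emptyset)=0$, since adding a nonnegative constant only improves an approximation factor. For $R\subseteq U$, let $V[R]=\{x\in V:\Gamma(x)\subseteq R\}$. For $X\subseteq U^r$, define
$$F(X)=f\Big(\bigcup_{e\in X}V[\{e_1,\dots,e_r\}]\Big).$$
This is a polymatroid function. Call a subset of $U$ *simple* if it is a singleton, or has the form $\{v:\omega(v)\le\omega(v_0)\}$ for some $v_0\in U$.

**Algorithm 2** Algorithm for SCSK

```
List = { V[∅] }
for all simple sets U_1, ..., U_r and powers of two 1 ≤ k_1, ..., k_r ≤ u do
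    (T_1, ..., T_r) = the box returned by Theorem 3
    add V[T_1 ∪ ... ∪ T_r] to List
end for
return the set in List of largest f-value among those with g-value ≤ θ
```

**LEMMA 3.** *With high probability, the following holds for every $O\subseteq V$. The list contains a set $S$ with $g(S)\le g(O)$ and*
$$f(S)=\Omega\Big(\frac{f(O)}{u^{(r-1)\kappa_O(1-\kappa_O)+\varepsilon}\log^{3r}u}\Big),$$
*where $\kappa_O=\min\{1/2,\log_u\max\{1,|\Gamma(O)|\}\}$.*

*Proof.* There are polynomially many calls to Theorem 3, so with high probability all of them succeed. If $\Gamma(O)=\emptyset$, take $S=V[\emptyset]$.

Otherwise, list $\Gamma(O)$ as $v_1,v_2,\dots$ in order of nonincreasing weight, and cut the list into blocks as follows. The first $r$ resources form singleton *top* blocks. For $\ell=0,1,\dots$, the positions in $(r2^\ell,r2^{\ell+1}]$ form at most $r$ blocks of *level* $\ell$, each of size at most $2^\ell$. There are $O(\log u)$ blocks, and $F(\Gamma(O)^r)\ge f(O)$. By subadditivity, some product of blocks $D_1\times\dots\times D_r$ has value $\Omega(f(O)/\log^ru)$.

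If $D_i$ is a top block, put $U_i=D_i$ and $k_i=1$. If it has level $\ell$, put
$$U_i=\{v:\omega(v)\le\omega(v_{r2^\ell})\},\qquad k_i=2^\ell.$$
The product of blocks is feasible for this instance of BOX, and $k_i\le|\Gamma(O)|$. The function $\kappa(1-\kappa)$ is increasing on $[0,1/2]$. Hence Theorem 3 gives the stated value for $S=V[T_1\cup\dots\cup T_r]$.

To bound the cost, group the positions of the list by their residues modulo $r$. Each distinct top block among $D_1,\dots,D_r$ pays for itself and occupies one residue class. Assign distinct unoccupied classes to the other coordinates. If coordinate $i$ has level $\ell$, then its class has $2^\ell$ positions up to $r2^\ell$. The resource in each of these positions is at least as heavy as every member of $U_i$, so these resources pay for $T_i$. Thus $g(S)\le\omega(\bigcup_iT_i)\le g(O)$. □

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Apply Lemma 3, with $\varepsilon/2$ in place of $\varepsilon$, to an optimal set $O$. We have $|\Gamma(O)|\le K$, so $\kappa_O\le\kappa$. The logarithmic factor is $O(u^{\varepsilon/2})$. □

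### 4.1 EXTENSIONS

Padmanabhan et al. [2023] also consider DIFF, the maximization of $f-g$, and SCSK-C, which adds the constraint $|S|\le k$ to SCSK.

**COROLLARY 1.** *Under the assumptions of Theorem 1, the following hold with high probability in randomized polynomial time.*

*(a) We can find a set $S$ with $f(S)-g(S)\ge f(O)/\alpha'-g(O)$ for all $O\subseteq V$, where $\alpha'=O(u^{(r-1)/4+\varepsilon})$.*

*(b) If $f$ is integer valued, $f(\emptyset)=0$, and $f(\{x\})\le d$ for all $x$, then SCSK-C can be approximated within $\max\{d,\,O(u^{(r-1)\kappa(1-\kappa)+\varepsilon})\}$.*

*Proof.* For (a), choose the set in the list of Lemma 3 that maximizes $f-g$.

For (b), let $S$ be the output of Theorem 1. Select elements of positive gain from $S$ until $k$ have been selected or none is left. The result is feasible and has value at least $\min\{k,f(S)\}$. The optimum of SCSK-C is at most $kd$, and at most the optimum of SCSK. □

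## 5 CONCLUSIONS

For weighted coverage costs of fixed rank $r$, every nonnegative monotone submodular objective can be approximated within $O(u^{(r-1)/4+\varepsilon})$ without exceeding the budget. The exponent is optimal if the Hypergraph Dense vs Random conjecture holds. The degree of the running time grows very quickly with $r/\varepsilon$, so the algorithm is not a practical method and we report no experiments. Our results leave open whether SCSK-C has the same exponent for every monotone submodular objective, and they do not address coverage costs of unbounded rank.
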